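# FedAPE: Activation-Preserving Sub-model Extraction Removes the Error Floor of Federated Learning on ReLU Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sub-model extraction lets small devices help train a large network, but its convergence guarantees contain an error floor. In particular, the guarantee for the distribution-aware method FedDSE tends to zero only as the extraction ratio $r$ tends to one. It also assumes a smooth loss, which ReLU networks generally do not have. We remove both restrictions. In our method, FedAPE, a client uses its inference pass to merge the pruned neurons into the retained ones. The resulting narrow ReLU network has no activation error on the client's batch, and its reweighted gradient is unbiased for the full model. For every fixed ratio, every depth and arbitrarily heterogeneous data, a squared Goldstein stationarity measure of the full loss decreases as $O(1/\sqrt T)$ over $T$ rounds, with no floor. For extraction based on activations, we prove matching lower bounds on the sub-model width and on the second moment of the gradient estimate.

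**Keywords:** Federated learning; Sub-model extraction; Nonsmooth optimization

## 1 INTRODUCTION

Devices in federated learning (FL) can often run a network that they cannot afford to train. FedDSE [1] takes advantage of this gap. Each client runs the full model on local data, keeps a fraction $r$ of the neurons according to their activations, and trains only those. Its main result [1, Theorem 6] assumes smoothness and bounds on gradients and Hessians. With $E$ local steps, it reads

$$\frac1T\sum_{t=1}^T\|\nabla F(w_t)\|^2\le O(T^{-1/2})+2E\big(G_h^2H^2rM\epsilon_{\rm act}^2+\alpha G^2\big).\tag{1}$$

Here $\epsilon_{\rm act}$ bounds the activation error, $\alpha$ bounds the share of the squared gradient on pruned neurons, $M$ counts neurons, and $G,G_h,H$ bound derivatives. The last term does not decrease with $T$. When $2E\alpha\ge1$, the bound says no more than the assumption $\|\nabla F\|\le G$.

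We eliminate the two parts of this floor together. We replace each layer's mask by a random map that reconstructs the layer from its retained neurons. The map is exact on the client's batch, which removes the activation error. Its linear part is the identity in expectation, which accounts for the gradient of the pruned neurons. Our contributions are:

- **An unbiased sub-model.** One forward sweep over $b$ samples produces an ordinary ReLU network, with any widths $k_l\ge b$, whose reweighted gradient is unbiased (Theorem 3).
- **Convergence without a floor.** FedAPE converges at rate $O(1/\sqrt T)$ with local steps and partial participation (Theorem 4). On a compact convex domain, this needs no assumption on smoothness, Hessians, activation error or heterogeneity. Under a subset of the assumptions of [1], we obtain the rate in (1) with the floor deleted (Corollary 5).
- **Sharp limits.** For activation-based extraction, width $b$ is necessary. Among exact unbiased rules, FedAPE attains the optimal second-moment factor $\prod_l(m_l-b+1)/(k_l-b+1)$, where $m_l$ are the full widths (Theorem 2).

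## 2 RELATED WORKS

### 2.1 Training masked sub-models

Shulgin and Richtárik [2] exhibit a residual error of subnetwork training on quadratics. For smooth nonconvex losses, Zhou et al. [3] and Wu et al. [4] prove bounds with a persistent masking error. Deng et al. [5] prove convergence for a masked objective, and a residual reappears when they pass to the original objective. The recent FedFIbOS [6] reduces the masking term through Fisher-based selection but retains it. Our guarantee concerns the original objective and has no residual. We obtain it by modifying the extracted weights, which masking does not do.

### 2.2 Merging neurons and sampling gradients

Mariet and Sra [7] sample neurons determinantally and fuse the others into them. Chee et al. [8] prune by interpolative decomposition. Both aim to preserve predictions, whereas we also need unbiased gradients. Our sampling tool is the volume sampling of Dereziński and Warmuth [9], combined with a residual correction as in survey calibration [10]. Keeping one subspace and rescaling a random part of its complement also appears in activation compression [11].

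Unbiased gradients are known when the full forward pass is retained and only the backward computation is sampled [12, 13]. Our estimate is instead computed by training a stand-alone narrow network. For a single sample it reduces to the path sampling considered in those works. Our optional probes borrow from forward-mode gradient estimation [14].

The server step follows the random-point and momentum ideas of [15, 16]; see [17] for constrained nonsmooth optimization. We claim no novelty for the sampling tool or for the nonsmooth rate exponent. What is new, to our knowledge, is the extraction, its floor-free guarantee and its optimality across layers.

## 3 PRELIMINARIES

**Basics of the network.** As in [1], the network is fully connected, with $L\ge2$ layers of widths $m_l$ and parameters $w=(W_l,c_l)_{l\le L}$:

$$h_0=x,\qquad a_l=W_lh_{l-1}+c_l,\qquad h_l=\mathrm{ReLU}(a_l)\quad(l<L).$$

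The loss $f$ is the cross-entropy of the logits $a_L$. There are $M=\sum_{1\le l<L}m_l$ hidden neurons. Let $D_l=\mathrm{diag}(\mathbf 1\{a_l>0\})$. Backpropagation computes

$$\delta_L=\nabla_{a_L}f,\qquad \delta_l=D_lW_{l+1}^\top\delta_{l+1},\qquad \nabla_{[W_l,c_l]}f=\delta_l(h_{l-1},1)^\top,$$

and $\|\delta_L\|^2\le2$. A point $w$ is *regular* if no hidden pre-activation vanishes on any training sample. Matrix norms are operator norms unless marked otherwise, and $I_S$ is the coordinate projection onto $S$.

**Problem formulation.** We minimize $F=\sum_n\omega_nF_n$ over a closed convex set $\mathcal W$. Here $F_n$ is the average loss on the finite dataset of client $n$, and $\omega_n$ is that client's share of the data. The average loss on a batch $\mathcal B$ is $f_{\mathcal B}$. A client keeps $k_l$ neurons in hidden layer $l$, and $r=\min_lk_l/m_l$. If budgets differ among clients, all constants below are taken at their worst value.

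Since $F$ has kinks, we use a Goldstein-type measure. Let $N_{\mathcal W}$ denote the normal cone, and set

$$\partial_\varrho(w)=\mathrm{conv}\{\nabla F(z):z\text{ regular},\ \|z-w\|\le\varrho\}+\mathrm{conv}\!\!\bigcup_{z\in\mathcal W,\ \|z-w\|\le\varrho}\!\!N_{\mathcal W}(z),$$

$$\mathcal G_\lambda(w)=\inf_{\varrho>0}\big\{\mathrm{dist}(0,\partial_\varrho(w))^2+\lambda^2\varrho^2\big\}.$$

Thus $\mathcal G_\lambda(w)<\varepsilon^2$ gives Goldstein stationarity with radius $\varepsilon/\lambda$ and residual $\varepsilon$.

This measure controls the one in (1). Suppose $\nabla F$ is $\lambda$-Lipschitz on a ball of radius $R\le\infty$ about $w$ that lies in the interior of $\mathcal W$. For $\varrho\le R$, the distance above is at least $\|\nabla F(w)\|-\lambda\varrho$. Hence

$$\mathcal G_\lambda(w)\ge\min\{\tfrac12\|\nabla F(w)\|^2,\ \lambda^2R^2\}.\tag{2}$$

## 4 CHALLENGES AND MOTIVATIONS

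### 4.1 Masking Can Stop at a Non-stationary Point

A sharper analysis of FedDSE cannot remove its floor.

**Proposition 1.** *Let $r=k/m\le1/2$. There are a dataset and a regular initialization of a network with $m$ hidden neurons at which $\|\nabla F\|\ge3/20$, but full-batch FedDSE never moves, at any temperature.*

The proof is in Appendix A. The extraction itself must therefore change.

### 4.2 Limits of Activation-based Extraction

An *activation-based rule* draws, for every hidden layer, a set $S_l$ of at most $k_l$ neurons, a matrix $P_l=P_lI_{S_l}$ and a vector $q_l$. It also draws a linear decoder $\mathcal L$. The joint law may depend arbitrarily on the batch and its hidden activations, but not otherwise on $w$. The sub-model has parameters

$$\tilde W_l=I_{S_l}W_lP_{l-1},\qquad \tilde c_l=I_{S_l}(c_l+W_lq_{l-1}),\tag{3}$$

where $P_0=I$, $q_0=0$, and all inputs and outputs are kept. Let $\tilde g$ be its batch gradient with respect to its retained parameters, padded with zeros. The rule outputs $\hat g=\mathcal L\tilde g$.

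We call the rule *unbiased* if $\mathbb E\hat g=\nabla f_{\mathcal B}(w)$ at every regular $w$. We call it *exact* if $P_lh_l+q_l=h_l$ on the batch. FedDSE uses $P_l=I_{S_l}$ and $q_l=0$. Rescaled dropout and activation-based neuron fusion also belong to this class.

**Theorem 2.** *Let all hidden widths equal $m$, and let $b\le m$. There is a two-class batch of size $b$ with the following properties.*

*(a) Suppose $L=2$ and $k_1<b$. Then no activation-based rule is unbiased if its decoder multiplies the output-bias gradient by a strictly positive, possibly random, weight.*

*(b) Suppose $L\ge2$ and all $k_l\ge b$. For every exact unbiased activation-based rule, there is a network with all $\|W_l\|=1$ on which*

$$\mathbb E\|\hat g_{c_1}\|^2\ \ge\ \prod_{l=1}^{L-1}\frac{m-b+1}{k_l-b+1}\cdot\|\nabla_{c_1}f_{\mathcal B}\|^2>0.$$

*FedAPE without probes attains equality on every network of the family used in the proof.*

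The proof is in Appendix A. Part (a) does not assume exactness. Part (b) allows any linear decoder and any dependence among layers.

## 5 FEDAPE DESIGN

**Merging one layer.** Let $U\in\mathbb R^{m\times\rho}$ have orthonormal columns, with $\rho<k\le m$. For a set $S$ such that $I_SU$ has rank $\rho$, let $\Pi_S=U(I_SU)^+$. Let $R_S$ be the orthogonal projection onto

$$\mathcal N_S=\{v:\mathrm{supp}(v)\subseteq S,\ U^\top v=0\}.$$

Start from $S=\{1,\dots,m\}$. While $|S|>k$, delete neuron $i$ with probability $(R_S)_{ii}/(|S|-\rho)$. This is reverse iterative volume sampling [9]. Then set

$$\kappa=\frac{m-\rho}{k-\rho},\qquad P=\Pi_S+\kappa R_S,\qquad \pi_i=\frac1\kappa+\Big(1-\frac1\kappa\Big)\|U^\top e_i\|^2.\tag{4}$$

For $\rho=0$, the set $S$ is uniform and $P=(m/k)I_S$.

**Extracting the sub-model.** The client samples $b\le\min_lk_l$ examples uniformly and runs the full model on them, one layer at a time. Let $\bar h_l$ be the mean activation and $\rho=b-1$. The client chooses $U_l$ whose span contains $h_l-\bar h_l$ for all $b$ examples. It draws $(S_l,P_l)$ as above, independently across layers, and uses (3) with $q_l=(I-P_l)\bar h_l$. For $l\ge2$, the decoder divides column $j$ of the $W_l$-gradient by $\pi_{l-1,j}$.

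For widths at most $m$, extraction takes $O(m^2b)$ operations per layer, using rank-one updates and the factored form of $P$. It needs $O(mb)$ working memory beyond the two models. These are the orders of inference on the batch. The upload has the size of the sub-model.

**Optional probes.** The factor in Theorem 2(b) grows exponentially with depth. It can be avoided by reading more than activations. The client draws a uniform set $\mathcal A$ of $p\ge1$ hidden neurons. For each example and each neuron $(l,i)\in\mathcal A$, it propagates the tangents

$$t_l=D_le_i,\qquad t_j=D_jW_jt_{j-1}\quad(l<j<L)$$

in the same sweep, and includes $t_j$ in the span of $U_j$. Now $\rho=b(p+1)-1$, which must be smaller than every $k_l$. The decoder additionally multiplies the hidden rows in $\mathcal A$ by $M/p$ and zeroes the other hidden rows. We write $p=0$ for the basic method.

**Algorithm 1: FedAPE.** Start with $w_1=w_0\in\mathcal W$. In round $t=1,\dots,T$:

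1. The server sets $d_t=w_t-w_{t-1}$ and $z_t=w_{t-1}+u_td_t+\zeta_t$. Here $u_t$ is uniform on $[0,1]$, and $\zeta_t$ perturbs each hidden bias independently and uniformly in $[-\tau/\sqrt M,\tau/\sqrt M]$.
2. It sends $z_t$ to $Q$ clients drawn independently from $(\omega_n)$.
3. Each client independently draws a batch $\mathcal B$ and extracts a sub-model of $z_t$.
4. It takes $E$ gradient steps of size $\gamma$ on the sub-model. The $E$ mini-batch losses must average to $f_{\mathcal B}$, as in complete epochs over $\mathcal B$.
5. It uploads $\mathcal L\bar g$, where $\bar g$ is the average of its $E$ gradients.
6. The server averages the uploads into $g_t$ and sets $w_{t+1}=\mathrm{Proj}_{\mathcal W}(w_t+\beta d_t-\eta g_t)$.

## 6 THEORETICAL ANALYSIS

Fix any $\tau_0>0$. Let $\mathcal W^+$ be $\mathcal W$ enlarged by hidden-bias perturbations of norm at most $\tau_0$. On the regular points of $\mathcal W^+$, and for all clients and samples, let

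- $G^2>0$ bound $\mathbb E_{\mathcal B}\|\nabla f_{\mathcal B}\|^2$;
- $A_l$ bound $\|(h_l,1)\|$;
- $B_l/\sqrt{m_l}$ bound the norm of every row of $W_l$.

The last two bounds imply $\|\nabla f\|\le\Gamma$, where

$$\Gamma^2=2\sum_{l=1}^LA_{l-1}^2\prod_{j>l}B_j^2.$$

All these constants are finite when $\mathcal W$ is compact.

### 6.1 Unbiased Sub-model Gradients

**Lemma 1.** *The construction (4) satisfies*

$$P=PI_S,\qquad PU=U,\qquad \mathbb EP=I,\qquad \mathbb EPP^\top\preceq\kappa I,\qquad \Pr(i\in S)=\pi_i\ge1/\kappa.$$

**Theorem 3.** *At a regular point, the extracted sub-model reproduces the logits and all retained pre-activations on $\mathcal B$, and $\mathbb E[\hat g\mid\mathcal B]=\nabla f_{\mathcal B}$. On $\mathcal W^+$ we have $\mathbb E\|\hat g\|^2\le V$, where*

$$V=\frac{\Gamma^2}{r^2}\prod_{l=1}^{L-1}\frac{k_l}{k_l-b+1}\quad(p=0),\qquad V=\frac Mp\Big(\max_l\kappa_l\Big)G^2\quad(p\ge1).$$

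Both proofs are in Appendix B. The first bound is consistent with Theorem 2(b), because $B_l$ can be much larger than $\|W_l\|$. The second depends on the weights only through the true gradient bound.

### 6.2 Convergence Analysis

Let $\Delta>0$ bound $F(w_0+\zeta)-\inf F$ for hidden-bias perturbations with $\|\zeta\|\le\tau_0$. Let $\varpi$ be a uniform bound on $\|\mathcal L\|$: we can take $\max_l\kappa_l$, multiplied by $M/p$ if probes are used. A client can compute the smallest absolute hidden pre-activation $\mu$ of the full model on its batch, and the size

$$\Lambda=\max_{x\in\mathcal B}\|(x,1)\|\prod_{l=1}^L\big(2+\|[\tilde W_l,\tilde c_l]\|_F\big)$$

of its sub-model.

**Theorem 4 (main result).** *Suppose $G$ and $V$ are finite, as they are for every compact $\mathcal W$. Let $\lambda>0$, $\sigma^2=G^2+V/Q$ and $T\ge\max\{\lambda\Delta/\sigma^2,\ 4\sigma^2/(\lambda\Delta)\}$. Set*

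$$\varepsilon^2=\sigma\sqrt{\frac{\lambda\Delta}T},\quad K=\Big\lfloor\frac{\sigma^2}{\varepsilon^2}\Big\rfloor,\quad \beta=1-\frac1K,\quad \eta=\frac\Delta{\sigma^2T},\quad \tau=\min\Big\{\tau_0,\frac\varepsilon\lambda\Big\}.$$

*Let $\gamma\le\vartheta/(3EL^2\Lambda^3)$, where either*

*(i) $\mathcal W$ is compact and $\vartheta=\vartheta_0/\sqrt T$, for a sufficiently small $\vartheta_0>0$ independent of $T$ and $E$; or*

*(ii) $\vartheta=\min\{1,\mu,\varepsilon/\varpi\}$.*

*Then Algorithm 1 satisfies*

$$\frac1{T-K+1}\sum_{t=K}^T\mathbb E\,\mathcal G_\lambda(w_t)\ \le\ 500\sqrt{\frac{\lambda\Delta\,(G^2+V/Q)}T}.\tag{5}$$

The proof is in Appendix C. The right side tends to zero at every fixed extraction ratio. Choice (i) has the same $T^{-1/2}$ scaling as the local learning rate in [1].

**Corollary 5.**

*(a) Let $\mathcal W$ be compact, $p=0$ and $b-1\le\min_lk_l/L$. Taking $G=\Gamma$, the right side of (5) is at most*

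$$500\,\Gamma\sqrt{\Big(1+\frac3{Qr^2}\Big)\frac{\lambda\Delta}T}.$$

*(b) Let $\mathcal W$ be the whole space, let $F$ be $L_s$-smooth, and let $G<\infty$. Take hidden widths $m$, budgets $k=rm\ge2$, $b=1$, $p=\lfloor k/2\rfloor$ and $\lambda=L_s$. Then*

$$\frac1{T-K+1}\sum_{t=K}^T\mathbb E\|\nabla F(w_t)\|^2\le1000\,G\sqrt{\Big(1+\frac{6L}{Qr^2}\Big)\frac{L_s\Delta}T}.$$

*Proof.* In (a), the product in Theorem 3 is at most $(1-1/L)^{-(L-1)}<3$. In (b), $\kappa_l\le2/r$ and $M/p\le3L/r$; now apply (2). ∎

By (a), once $Q\ge r^{-2}$ clients take part in a round, extraction changes the norm-based guarantee by only a constant factor. Part (b) is the direct comparison with (1). It uses only Assumption 1 and the first half of Assumption 4 of [1]. Those global assumptions generally fail for ReLU networks, whereas Theorem 4 on a compact domain applies to every ReLU network.

**Keeping the selection rule of FedDSE.** Volume sampling gives the sharp constants, but removing the floor does not require it. Draw $k-\rho$ neurons with replacement using FedDSE's softmax probabilities $s_i$ at any positive temperature. Let $Z$ be diagonal, with $Z_{ii}$ equal to the number of draws of $i$ divided by $(k-\rho)s_i$.

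Also keep $\rho$ neurons whose rows of $U$ have the largest absolute determinant. Let $J$ interpolate from them, so that $JU=U$. Cramer's rule gives $|J_{ij}|\le1$. Then $P=Z+(I-Z)J$ has at most $k$ nonzero columns, $PU=U$ and $\mathbb EP=I$.

Decode columns with $Z$ in place of $1/\pi$. The proof of unbiasedness is unchanged. On a compact domain the $s_i$ are bounded below, so $P$, $\mathcal L$ and $\hat g$ are bounded. Theorem 4 then holds with the resulting finite $V$ and $\varpi$.

## 7 CONCLUSION

An inference pass of the kind FedDSE already performs is enough to remove the error floor, provided it is used to merge neurons as well as select them. The resulting guarantee applies to nonsmooth ReLU losses at every fixed extraction ratio.

Several limitations remain. Clients still download the full model, and the theory covers fully connected networks only. The local step size is conservative, and the bound does not improve with $E$ or $b$. The constant $\Gamma$ may be much larger than $G$. Probes avoid $\Gamma$, but cost $p$ extra forward propagations per example, which for large $p$ exceeds the cost of backpropagation. Theorem 2 concerns one round's estimate and is not a lower bound on the number of rounds. We report no experiments.

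## A PROOFS OF THE LOWER BOUNDS

### A.1 Proof of Proposition 1

Take one client with four copies of $x=1$, three in class 1 and one in class 2. Give all hidden neurons weight 1, and set all biases to zero. Every entry of the first output row is $(\log3)/k$, and the second row is zero.

Each masked sub-model assigns probability $3/4$ to class 1, so its batch gradient vanishes. For the full model, the derivative in the first output bias is $1/4-1/(1+3^{1/r})\ge3/20$. ∎

### A.2 Proof of Theorem 2

Let $\rho=b-1$. Choose $U\in\mathbb R^{m\times\rho}$ with orthonormal columns and any $\rho$ rows independent, for example by orthonormalizing a Vandermonde matrix. Take $x_1=2\cdot\mathbf 1$ and $x_{j+1}=x_1+Ue_j$ for $1\le j\le\rho$, all in class 2. Set $W_1=I$ and $c_1=0$, so that the first hidden activations are the positive vectors $x_s$.

**(a)** Suppose the rule is unbiased, and let $\phi>0$ be its output-bias weight. Fix $v\ne0$ with $U^\top v=0$. Consider the output layer with logits $(t+v^\top(h_1-x_1),\,0)$. These equal $(t,0)$ on the batch, and the law of the rule does not depend on $(v,t)$.

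The first sub-model logit on example $s$ is $t+\xi_s$, where $\xi_s=v^\top(P_1x_s+q_1-x_s)$. With $\mathrm{sig}(t)=1/(1+e^{-t})$, unbiasedness gives

$$\mathbb E\Big[\frac\phi b\sum_s\mathrm{sig}(t+\xi_s)\Big]=\mathrm{sig}(t)\qquad\text{for all }t.$$

Letting $t\to\infty$ gives $\mathbb E\phi=1$. Multiplying by $e^{-t}$ and letting $t\to-\infty$ gives $\mathbb E[\frac\phi b\sum_se^{\xi_s}]=1$. Both limits follow from monotone convergence. The same argument applies to $-v$, so

$$\mathbb E\Big[\phi\sum_s(\cosh\xi_s-1)\Big]=0.$$

Hence all $\xi_s$ vanish almost surely. Taking differences gives $U^\top P_1^\top v=0$. The vector $P_1^\top v$ is supported on at most $\rho$ coordinates, whose rows in $U$ are independent. Thus $P_1^\top v=0$.

The sub-model therefore has zero output weights and output bias $(t,0)$, exactly as it does for $v=0$. The estimates for the two networks have the same law. Their true $c_1$-gradients are $\mathrm{sig}(t)v$ and $0$, a contradiction.

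**(b)** Let $m'=m-\rho$, and let $N\in\mathbb R^{m\times m'}$ be an orthonormal basis of the complement of $U$. For orthogonal matrices $O_2,\dots,O_{L-1}$ and a unit vector $o\in\mathbb R^{m'}$, set

$$W_l=UU^\top+NO_lN^\top,\qquad c_l=x_1-W_lx_1\qquad(2\le l<L),$$

with logits $((No)^\top(h_{L-1}-x_1),\,0)$. Every hidden layer has activations $x_s$, so the rule has the same law throughout this family. The logits vanish on the batch, and

$$\nabla_{c_1}f_{\mathcal B}=\tfrac12NY_*,\qquad Y_*=O_2^\top\cdots O_{L-1}^\top o,\qquad\|Y_*\|=1.$$

Exactness gives $P_lU=U$. So $I_{S_l}U$ has rank $\rho$, and the columns of $P_l^\top N$ lie in $\mathcal N_{S_l}$. Therefore $P_l^\top N=NC_l$ with $\operatorname{rank}C_l\le k_l-\rho$. For every example, the backward signals of the sub-model are

$$\tilde\delta_l=\tfrac12NC_lO_{l+1}^\top C_{l+1}\cdots O_{L-1}^\top C_{L-1}o.$$

Its activations do not depend on the $O_l$ or on $o$. By linearity of the decoder,

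$$Y:=2N^\top\hat g_{c_1}=C_1'O_2^\top C_2'\cdots O_{L-1}^\top C_{L-1}'o+Y_0.$$

Here $C_1'$ is $C_1$ multiplied on the left by a matrix determined by the rule's draw, and $C_l'=C_l$ for $l\ge2$. The term $Y_0$ comes from the later layers and does not depend on $O_2$, or on $o$ when $L=2$.

Draw the $O_l$ and $o$ independently and uniformly. We may assume that $\mathbb E\|Y\|^2<\infty$. Changing the sign of $O_2$, or of $o$ when $L=2$, shows that $Y_0$ is orthogonal on average to both $Y_*$ and the first term of $Y$. Repeated use of $\mathbb E[OCO^\top]=(\operatorname{tr}C/m')I$, together with unbiasedness, gives

$$1=\mathbb E\langle Y,Y_*\rangle=\mathbb E\prod_l\frac{\operatorname{tr}C_l'}{m'},\qquad \mathbb E\|Y\|^2\ge\mathbb E\prod_l\frac{\|C_l'\|_F^2}{m'}.$$

Since $(\operatorname{tr}C_l')^2\le(k_l-\rho)\|C_l'\|_F^2$, Jensen's inequality yields $\mathbb E\|Y\|^2\ge\prod_lm'/(k_l-\rho)$. Some network in the family therefore satisfies the claimed bound.

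For FedAPE, $\hat g_{c_1}=\tilde\delta_1$. Since $\Pi_S^\top N=0$, we have $C_l=\kappa_lN^\top R_{S_l}N$. Equation (6) below gives $\mathbb EC_l^\top C_l=\kappa_lI$. Independence across layers then gives equality on every member of the family. ∎

## B PROOFS FOR THE EXTRACTED SUB-MODEL

### B.1 Proof of Lemma 1

We use the one-step averaging argument of [9]. At a current set $S$, write $R=R_S$, $\Pi=\Pi_S$, $j=|S|-\rho=\operatorname{tr}R$ and $v_i=Re_i$. For any $y$, the vector $\Pi^\top y$ is the unique solution of $U^\top v=U^\top y$ that is supported on $S$ and orthogonal to $\mathcal N_S$. In particular, $\Pi R=0$.

Deleting $i$ with $R_{ii}>0$ intersects $\mathcal N_S$ with $v_i^\perp$. The dimension falls by one, so the rank of $I_SU$ is preserved. The new matrices are

$$R'=R-\frac{v_iv_i^\top}{R_{ii}},\qquad \Pi'=\Pi-\frac{\Pi e_iv_i^\top}{R_{ii}}.$$

Indeed, the second formula cancels coordinate $i$ of $\Pi^\top y$, preserves the linear constraint, and leaves a vector orthogonal to $\mathcal N_{S\setminus\{i\}}$.

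Average with probabilities $R_{ii}/j$. Using $\Pi v_i=0$ and $\|v_i\|^2=R_{ii}$, we get

$$\mathbb ER'=(1-1/j)R,\qquad \mathbb E\Pi'=\Pi-\Pi R/j=\Pi,$$

$$\mathbb E\Pi'\Pi'^\top=\Pi\Pi^\top+\frac1j\sum_{i:R_{ii}>0}\Pi e_ie_i^\top\Pi^\top\preceq(1+1/j)\Pi\Pi^\top.$$

Initially $\Pi=UU^\top$ and $R=I-UU^\top$. Iterating over $j=m-\rho,\dots,k-\rho+1$ gives

$$\mathbb ER_S=\frac{I-UU^\top}\kappa,\qquad \mathbb E\Pi_S=UU^\top,\qquad \mathbb E\Pi_S\Pi_S^\top\preceq\frac{m-\rho+1}{k-\rho+1}UU^\top\preceq\kappa UU^\top.\tag{6}$$

Hence $\mathbb EP=I$. Since $PP^\top=\Pi_S\Pi_S^\top+\kappa^2R_S$, also $\mathbb EPP^\top\preceq\kappa I$. The identities $P=PI_S$ and $PU=U$ follow from the definitions.

Finally, at each of the $m-k$ steps, neuron $i$ is deleted with unconditional probability $\mathbb ER_{ii}/j=(1-\|U^\top e_i\|^2)/(m-\rho)$. These events are disjoint, and their probabilities sum to $1-\pi_i$. ∎

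### B.2 Proof of Theorem 3

Condition on the batch. Since $P_lU_l=U_l$, we have $P_lI_{S_l}h_l+q_l=h_l$ for every example. Induction in (3) gives $\tilde a_l=I_{S_l}a_l$ and $\tilde h_l=I_{S_l}h_l$. The backward signals of the sub-model are therefore

$$\tilde\delta_L=\delta_L,\qquad \tilde\delta_l=D_lP_l^\top W_{l+1}^\top\tilde\delta_{l+1},\tag{7}$$

and $\tilde\delta_l$ is supported on $S_l$.

**Without probes.** The vector $\tilde\delta_{l+1}$ is independent of $P_l$, so (7) gives $\mathbb E\tilde\delta_l=\delta_l$. One example contributes $\tilde\delta_l(\hat h_{l-1},1)^\top$ to block $l$ of the estimate. Here $\hat h_0=x$ and $\hat h_{l,j}=\mathbf 1\{j\in S_l\}h_{l,j}/\pi_{l,j}$ for $l\ge1$. The two factors are independent and unbiased, so their product is unbiased.

Put $r_l=k_l/m_l$, $r_L=1$ and $\chi_l=k_l/(k_l-b+1)$. Then $r_l\kappa_l\le\chi_l$ and $\|I_{S_l}W_l\|^2\le r_lB_l^2$. Lemma 1 and the support of $\tilde\delta_{l+1}$ give

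$$r_l\,\mathbb E\|\tilde\delta_l\|^2\le\chi_lB_{l+1}^2\,r_{l+1}\mathbb E\|\tilde\delta_{l+1}\|^2.$$

Iterating, and setting $\chi_0=1$, we obtain

$$\mathbb E\|\tilde\delta_l\|^2\le\frac2r\prod_{j=l}^{L-1}\chi_jB_{j+1}^2,\qquad \mathbb E\|(\hat h_{l-1},1)\|^2\le\frac{\chi_{l-1}}rA_{l-1}^2,$$

where the second bound uses $\pi\ge1/\kappa$. Multiply the two bounds and sum over $l$. Convexity of the squared norm extends the result to the batch average.

**With probes.** Condition also on $\mathcal A$, and let $(l,i)\in\mathcal A$. Its tangents satisfy $P_jt_j=t_j$, so (7) gives

$$\tilde\delta_{l,i}=t_l^\top W_{l+1}^\top\tilde\delta_{l+1}=\dots=t_{L-1}^\top W_L^\top\delta_L=\delta_{l,i}.$$

Thus, in the rows of $\mathcal A$ and in all output rows, the entries of $\tilde g$ in retained columns equal those of $\nabla f_{\mathcal B}$.

Each entry of $\hat g$ is therefore the true entry times a row multiplier and a column multiplier. Given $\mathcal A$, the column multiplier has mean one and second moment at most $\max_l\kappa_l$. The row multiplier has mean one and second moment at most $M/p$. Summing over entries and averaging over the batch completes the proof. ∎

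## C PROOFS OF THE CONVERGENCE THEORY

### C.1 Local Drift

**Lemma 2.** *Let $0<\vartheta\le1$ and $\gamma\le\vartheta/(3EL^2\Lambda^3)$. Then $\|\bar g-\tilde g\|\le2\sqrt{2L}\,\Lambda$. If $\mu\ge\vartheta$, then $\|\bar g-\tilde g\|\le\vartheta$.*

*Proof.* We work in the sub-model and omit tildes. Let $X=\max_{\mathcal B}\|(x,1)\|$ and $\psi_l=2+\|[W_l,c_l]\|_F$. Primes refer to parameters within distance $\theta\le1$ of the initial ones. Induction over layers gives

$$\|(h_l',1)\|\le X\prod_{j\le l}\psi_j,\qquad \|\delta_l'\|\le\sqrt2\prod_{j>l}\psi_j,\qquad \|a_l'-a_l\|\le l\theta X\prod_{j\le l}\psi_j.$$

Every gradient in this ball therefore has norm at most $\sqrt{2L}\Lambda$. By induction over steps, the local iterates stay within

$$\theta=\gamma E\sqrt{2L}\Lambda\le\frac{\sqrt2\,\vartheta}{3L^{3/2}\Lambda^2}\le1.$$

This proves the first claim.

If $\mu\ge\vartheta$, then $L\theta\Lambda<\mu$, so no gate changes. Softmax is 1-Lipschitz, and backward induction gives

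$$\|\delta_l'-\delta_l\|\le\theta\big(L\Lambda+\sqrt2(L-l)\big)\prod_{j>l}\psi_j.$$

Each gradient block then changes by at most $\theta L\Lambda(\Lambda+\sqrt2)\le2\theta L\Lambda^2$. Each per-example gradient changes by at most $2\theta L^{3/2}\Lambda^2\le\vartheta$. Averaging over the $E$ mini-batches proves the second claim. ∎

### C.2 Proof of Theorem 4

The conditions on $T$ give $1\le K\le T/2$ and $\varepsilon^2\le\sigma^2/K\le2\varepsilon^2$. Let $\mathbb E_t$ denote expectation given the history before round $t$.

**Step 1: the aggregated update.** Condition on that history, on $u_t$, and on the perturbations of earlier layers. Each hidden pre-activation of $z_t$ is then uniform on an interval of length $2\tau/\sqrt M$. So $z_t$ is almost surely regular, and for each sampled client

$$\mathbb E_t\mathbf 1\{\mu<\vartheta\}\le bM^{3/2}\vartheta/\tau\tag{8}$$

for any fixed $\vartheta$.

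Write $g_t=\hat g_t+e_t$, where $\hat g_t$ averages the clients' estimates $\mathcal L\tilde g$. Given $z_t$, these estimates are independent with mean $\nabla F(z_t)$, by Theorem 3. Hence $\mathbb E_t\|\hat g_t\|^2$ and $\mathbb E_t\|\hat g_t-\nabla F(z_t)\|^2$ are both at most $\sigma^2$. We claim that

$$\mathbb E_t\|e_t\|\le\varepsilon,\qquad \mathbb E_t\|e_t\|^2\le\sigma^2.\tag{9}$$

Under (ii), Lemma 2 gives $\|e_t\|\le\varepsilon\le\sigma$ directly.

Under (i), compactness and (3) bound the $l$-th factor of $\Lambda$ by a constant times $1+\|P_{l-1}\|_F$. Given $z_t$, the batch and the probes, the $P_l$ are independent and satisfy $\mathbb E\|P_l\|_F^2\le m_l\kappa_l$. The conditional second moment of $2\varpi\sqrt{2L}\Lambda$ is therefore at most some $C^2$ independent of $T$ and $E$. The event $\{\mu<\vartheta\}$ is determined by $z_t$ and the batch. Lemma 2, (8) and convexity give

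$$\mathbb E_t\|e_t\|^j\le(\varpi\vartheta)^j+C^jbM^{3/2}\vartheta/\tau,\qquad j=1,2.$$

Both $\varepsilon$ and $\tau$ are bounded below by positive multiples of $T^{-1/4}$. So (9) holds for $\vartheta=\vartheta_0T^{-1/2}$ with $\vartheta_0$ small enough.

We can now write

$$g_t=\nabla F(z_t)+\bar e_t+n_t,\qquad \bar e_t=\mathbb E_te_t,$$

where $\|\bar e_t\|\le\sigma/\sqrt K$, $\mathbb E_tn_t=0$, and both $\mathbb E_t\|n_t\|^2$ and $\mathbb E_t\|g_t\|^2$ are at most $4\sigma^2$.

**Step 2: the total movement.** Let $F_\tau(w)=\mathbb E_\zeta F(w+\zeta)$. The loss is locally Lipschitz. By Fubini's theorem, for almost every $\zeta$, almost every point of the segment $[w_{t-1},w_t]+\zeta$ is regular. Integrating along this segment gives

$$\mathbb E_t\langle\nabla F(z_t),d_t\rangle=F_\tau(w_t)-F_\tau(w_{t-1}).$$

Projection is nonexpansive and fixes $w_t$, so $\|d_{t+1}\|\le\|\beta d_t-\eta g_t\|$. Expand the square and use

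$$2\beta\eta\|\bar e_t\|\|d_t\|\le\frac\beta K\|d_t\|^2+\eta^2\sigma^2,\qquad \beta^2+\frac\beta K=\beta.$$

This yields

$$\mathbb E\|d_{t+1}\|^2\le\beta\,\mathbb E\|d_t\|^2-2\beta\eta\,\mathbb E[F_\tau(w_t)-F_\tau(w_{t-1})]+5\eta^2\sigma^2.$$

Sum over $t\le T$. Since $d_1=0$ and $\Delta=\eta\sigma^2T$,

$$\sum_{t=1}^{T+1}\mathbb E\|d_t\|^2\le K(2\eta\Delta+5T\eta^2\sigma^2)=7KT\eta^2\sigma^2.\tag{10}$$

**Step 3: stationarity.** Optimality of the projection gives $\nu_{j+1}\in N_{\mathcal W}(w_{j+1})$ with

$$\eta(g_j+\nu_{j+1})=\beta d_j-d_{j+1}.$$

For $K\le t\le T$, let $\mathcal I_t=\{t-K+1,\dots,t\}$ and define

$$\Phi_t=\frac1K\sum_{j\in\mathcal I_t}\big(\nabla F(z_j)+\nu_{j+1}\big),\qquad \varrho_t=\tau+\sum_{j=t-K+1}^{t+1}\|d_j\|.$$

All the points $z_j$ and $w_{j+1}$ in $\Phi_t$ lie within $\varrho_t$ of $w_t$. Hence $\Phi_t\in\partial_{\varrho_t}(w_t)$ and $\mathcal G_\lambda(w_t)\le\|\Phi_t\|^2+\lambda^2\varrho_t^2$. Telescoping gives

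$$\Phi_t=\frac1{K\eta}\Big(d_{t-K+1}-d_{t+1}-\frac1K\sum_{j\in\mathcal I_t}d_j\Big)-\frac1K\sum_{j\in\mathcal I_t}(n_j+\bar e_j).$$

For a random sequence, write $\|Y\|_*^2=\frac1{T-K+1}\sum_{t=K}^T\mathbb E\|Y_t\|^2$. By (10) and $T-K+1\ge T/2$, each shift of $(d_t)$ above has $\|\cdot\|_*$-norm at most $\sqrt{14K}\,\eta\sigma$. The $n_j$ are martingale differences. The triangle inequality therefore gives

$$\|\Phi\|_*\le(3\sqrt{14}+2+1)\frac\sigma{\sqrt K},\qquad \lambda\|\varrho\|_*\le\lambda\tau+2\sqrt{14}\,K^{3/2}\lambda\eta\sigma.$$

Now $\lambda\eta\sigma=\varepsilon^4/\sigma^3$ and $K\le\sigma^2/\varepsilon^2$, so $\lambda\|\varrho\|_*\le(1+2\sqrt{14})\varepsilon$. The left side of (5) is thus at most

$$\big[2(3\sqrt{14}+3)^2+(1+2\sqrt{14})^2\big]\varepsilon^2<500\,\varepsilon^2.\qquad∎$$
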